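# The Cost of Inference by Breadth-First Refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

Laird's algorithm for inductive inference keeps a first-in, first-out queue of hypotheses, and consults a refinement for the successors of those that prove too general. We ask how few hypotheses it can be made to generate by a good choice of refinement. Refinements are required to be locally finite and complete for the top expression. Our upper bounds assume that every object has an unlimited supply of names.

Consider the lattices with at most $N$ elements, height at most $\ell$, and at most $b$ lower covers per element, where $\ell,b\ge2$ and $\max(\ell,b)\le N\le b^\ell$. In the worst case over these lattices, the best refinement generates $2^{\Theta(\Phi)}$ hypotheses, where

$$\Phi=\log b+\sqrt{\log N\cdot\log\Bigl(2+\frac{\ell\log b}{\log N}\Bigr)}.$$

For $b=2$ and $N=2^\ell$ this is $2^{\Theta(\sqrt\ell)}$. Both bounds hold for every presentation of the examples. A family of finite lattices admits refinements of cost $N^{o(1)}$ exactly when its height and branching are $N^{o(1)}$.

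Steps between equivalent expressions are essential to these savings. With them, monotone conjunctions over $n$ variables can be inferred at polynomial cost. Without them, the cost is $2^{\Omega(\sqrt{n\log n})}$, and on another family of lattices the gap is exponential. On the infinite domain of atoms over a constant and a binary function symbol, every refinement costs $n^{\Omega(n)}$ on some target of size $n$, for infinitely many $n$.

---

An attraction of inference by refinement is that one algorithm serves many domains. Whatever is known about a domain is put into the refinement, and the algorithm is left alone. Laird [Laird-86] developed this view. He showed that his refinement for regular expressions leads the algorithm through exponentially many hypotheses, and noted that some other refinement might be faster. He also described a way of generating alternative refinements, but left the analysis of their complexity aside.

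This report asks what the best of all the alternatives achieves. The answer depends on a feature of Laird's definition: a refinement may replace an expression by an equivalent one. Such a step looks like waste. In a queue, however, it acts as a delay, and delays let the designer decide which part of the search happens first. We find how much can be gained in this way, and prove that no other choice of refinement gains more in the worst case.

## 1 Background

The objects to be inferred form a lattice $D$ with top $\top$ and bottom $\bot$. It is finite except in Section 4.2. Its *height* is the number of steps in a longest chain. Its *branching* is the largest number of lower covers of an element. We say that $x$ *lies under* $y$ when $x\le y$. Logarithms are to base 2.

Objects are denoted by expressions, and $h(e)$ is the object denoted by $e$. One expression for $\top$ is the *start*. For the upper bounds we assume that infinitely many names for each object can be listed effectively. For logical formulas, conjoining tautologies provides them. The lower bounds assume nothing about the language.

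A *refinement* $\rho$ assigns to each expression $e$ a finite list $\rho(e)$ of expressions $e'$ with $h(e')\le h(e)$. We require every object to have a name that is reachable from the start. In Laird's terms, $\rho$ is downward, locally finite, and complete for the start. It is *proper* if $h(e')<h(e)$ whenever $e'\in\rho(e)$.

An example of a target $t$ is an object $x$, marked positive if $x\le t$ and negative otherwise. A *presentation* is a sequence of examples in which every object other than $t$ is eventually contradicted. This covers any finite class of sets that contains the whole space and is closed under intersection: a point acts as the least set of the class containing it.

A hypothesis is *too specific* if some positive example read so far does not lie under it. It is *too general* if some negative example read so far does. The following is Algorithm 3.40 of [Laird-86], with one starting expression.

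**Algorithm 1.1** *Breadth-First Refinement*

Input: A refinement $\rho$ and a presentation of a target.

Output: One hypothesis after each example.

Procedure: Begin with an empty queue and with the start as the hypothesis $H$. After reading each example, repeat the following until $H$ agrees with all examples read, and then output $H$.

1. If $H$ is too general but not too specific, *refine* it by appending $\rho(H)$ to the queue.
2. Discard $H$, and take the new $H$ from the front of the queue. ◇

Think of the queue entries as nodes in the tree of $\rho$-paths from the start. They are taken up in order of nondecreasing depth. An entry denoting an object $\ge t$ is never too specific, so it is refined if it is discarded. Each depth has finitely many nodes, so the algorithm converges to a name of $t$.

**Definition 1.2** *The* cost *of a run is the number of hypotheses generated: one for the start, and one for each entry appended to the queue. The cost of a refinement is the maximum over all targets and presentations.*

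The closest earlier analysis is that of levelwise search [Mannila-97, Gunopulos-97]. There the order of search is fixed. The number of tests is the size of the theory plus that of its negative border, which here includes every generalization of the target. Identification by enumeration [Gold-67] tries all $|D|$ objects in the worst case.

Refinement operators originate with Shapiro [Shapiro-81]. Much of their later theory concerns which combinations of completeness, properness and nonredundancy are attainable [van der Laag-98, Lehmann-07]. Lower bounds on the number of *examples* used by certain refinement searches appear in [ten Cate-23]. We know of no earlier bounds on the number of hypotheses when the refinement itself is optimized.

Our lower bounds concern Algorithm 1.1, and not learning by arbitrary means. A learner that can compute joins may conjecture the join of the positive examples, and then needs at most $\ell+1$ hypotheses on a lattice of height $\ell$ (see [Helmbold-90]). Search with freely chosen comparisons [Linial-85] is also a stronger model.

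Three borrowed ideas enter the upper bounds. Random branching over the elements of a set is used for similarity search in [Christiani-17]. Keeping a population of searchers alive but small is the theme of [Aldous-94], where the population can be observed and corrected during the search. Sampling at several rates to thin a set of unknown size comes from [Valiant-86]. In our setting, a single schedule must be fixed in advance for all targets and all presentations.

## 2 Inferring Conjunctions by Refinement

We begin with an example that introduces the use of delays. The obvious refinement for conjunctions adds one variable at a time. It generates all $2^m$ subconjunctions of a target with $m$ variables.

If $m$ were known, we could delete refinement steps at random, leaving a surviving hypothesis with one surviving successor on average. Such a search dies out on shorter targets and explodes on longer ones. We therefore arrange for the searches for long targets to come first.

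**Definition 2.1** *A* probe *is a finite rooted tree labeled by objects, in which the root has label $\top$ and the label of each child lies under that of its parent. Its* load *at $t$ is one plus the number of nodes whose parent has a label $\ge t$.*

**Lemma 2.2** *Let $U_1,\dots,U_q$ be probes of depth at most $\Delta$. Suppose that for every object $t$ there is an $i$ such that $t$ occurs in $U_i$, and each of $U_1,\dots,U_i$ has load at most $W$ at $t$. Then some refinement has cost at most $q(W+\Delta+1)$.*

*Proof:* Take a path of $q(\Delta+1)$ nodes labeled $\top$, beginning at the start. Make the root of $U_i$ a child of the path node at depth $(i-1)(\Delta+1)$. Every node of $U_i$ is then shallower than every node of $U_{i+1}$. Give the nodes distinct names, and let $\rho$ list the children of each. Other expressions have no refinements.

Fix a target $t$ and a presentation. We show that each $U_i$ contributes at most $W$ entries. This is clear if its root is never refined. Otherwise, let $u\le t$ be the join of the positive examples that have been read when its root is refined, with $u=\bot$ if there are none. Every node refined from that moment on has a label $\ge u$. Thus $U_i$ contributes at most its load at $u$, and it suffices to show that $u$ occurs in no earlier probe.

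Suppose $u$ labels a node $v$ of an earlier probe. Up to the moment in question, no node with label $\ge u$ has been too specific. All nodes on the path from the start to $v$ are shallower than the root of $U_i$. By induction along this path, each has already been generated, found too general, and refined. But $v$ cannot be too general, because $u\le t$. □

**Theorem 2.3** *Let $n\ge2$, and suppose that every object of $D$ is the meet of a subset of $n$ fixed objects $\varphi_1,\dots,\varphi_n$. Then $D$ has a refinement of cost $O(n^4\log n)$.*

*Proof:* Put $K=5(n+1)^2$. For $1\le m\le n$, construct a random probe $V_m$ as follows. Its root has $K$ children, which form level 0. A node at level $k$ carries a sequence of $k$ distinct indices, and its label is the meet of the corresponding $\varphi_i$. If $k<m$, each unused index extends the sequence to a child with probability $1/(m-k)$, independently.

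Fix $m$ and a set $T$ of at most $m$ indices. Let $Z_k$ count the nodes at level $k$ whose indices all belong to $T$, and let $X_k$ count all the children of those nodes. Thus $Z_0=K$. Call $(T,m)$ *good* if

1. $Z_k\le4K$ for all $k<m$;
2. $X_k\le8Kn/(m-k)$ for all $k<m$; and
3. $Z_m>0$ in case $|T|=m$.

Given the levels up to $k$, the variable $Z_{k+1}$ is binomial. Its mean $\mu$ is at most $Z_k$, and equals $Z_k$ if $|T|=m$. For every real $\theta$, the conditional expectation of $\exp(\theta Z_{k+1})$ is at most $\exp(\mu(\exp\theta-1))$.

For $r\ge1$ we have $\exp(1/(r+1))-1\le1/r$. Applying this $k$ times gives

$$\mathbf E\exp\frac{Z_k}{2n}\le\exp\frac K{2n-k}\le\exp\frac Kn .$$

Hence $\Pr(Z_k>4K)\le\exp(-K/n)$.

Given that $Z_k\le4K$, the variable $X_k$ is dominated by a binomial variable of mean $4Kn/(m-k)\ge4K$. By Chernoff's bound, it exceeds twice this mean with probability at most $\exp(-K)$.

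Finally, $1-\exp(-1/r)\ge1/(r+1)$. When $|T|=m$, applying this $m$ times gives

$$\Pr(Z_m=0)\le\mathbf E\exp(-Z_m)\le\exp\Bigl(-\frac K{m+1}\Bigr).$$

The probability that some pair $(T,m)$ is not good is therefore at most

$$n2^n(2n+1)\exp(-5(n+1))\le2^{-n-1}.$$

Fix probes for which all pairs are good, and list them in the order $V_n,\dots,V_1$. For an object $t$, let $T=\{i:\varphi_i\ge t\}$. Then $t$ is the meet of these $\varphi_i$, and a node has label $\ge t$ exactly when its indices belong to $T$. For $m\ge|T|$, the load of $V_m$ at $t$ is

$$1+K+\sum_{k<m}X_k=O(n^3\log n).$$

If $T$ is nonempty, then $t$ occurs in $V_{|T|}$. If $T$ is empty, then $t=\top$ occurs in $V_n$. Lemma 2.2 completes the proof. □

**Example 2.4** A finite distributive lattice of height $\ell$ has exactly $\ell$ meet-irreducible elements other than $\top$, and every element is a meet of these. It therefore has a refinement of cost polynomial in $\ell$. △

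## 3 The Cost of Refinement on Finite Lattices

One might now expect a cost polynomial in the height and branching for every lattice. We shall see that the true bound is larger, though still subexponential. Throughout this section, given $N,b\ge2$ and $\ell\ge1$, we write

$$\lambda=\log N,\qquad a=\frac{\ell\log b}{\lambda},\qquad\kappa=\log(2+a),\qquad w=\sqrt{\lambda\kappa},\qquad\Phi=w+\log b .$$

### 3.1 Hypotheses That Cannot Be Avoided

**Definition 3.1** *Fix a refinement $\rho$. Let $\delta(e)$ be the length of a shortest $\rho$-path from the start to $e$, and let $\delta(t)$ be the least $\delta(e)$ with $h(e)=t$. Let $G(t)$ consist of the start and the members of all lists $\rho(e)$ with $h(e)\ge t$ and $\delta(e)<\delta(t)$. Put $C(t)=|G(t)|$.*

**Lemma 3.2**

(a) *Every run with target $t$ costs at least $C(t)$, and $C(t)\ge\delta(t)+1$.*

(b) *Let $X$ be a set of objects containing some $x$ with $\delta(x)\le\delta(t)$. Suppose that every object outside $X$ that is above a member of $X$ is $\ge t$. Then $G(t)$ contains a name of a member of $X$.*

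(c) *If $x\ge t$ and $\delta(x)\le\delta(t)$, then $G(t)$ contains a name of $x$.*

*Proof:* (a) Let $h(e)\ge t$ and $\delta(e)<\delta(t)$. The run converges at depth at least $\delta(t)$, so it discards every shallower entry. No expression on a shortest path to $e$ is ever too specific. By induction, each of them is generated and refined. Thus all of $G(t)$ is generated. Also, $G(t)$ includes the $\delta(t)+1$ distinct expressions on a shortest path to a name of $t$.

(b) On a shortest path to a name of $x$, take the first expression that denotes a member of $X$. Either it is the start, or its predecessor $e$ satisfies $h(e)\ge t$ and $\delta(e)<\delta(t)$.

(c) Take $X=\{x\}$. □

All our lower bounds are bounds on $C(t)$. They therefore hold even for the most helpful presentation.

**Proposition 3.3** *If some object has $b$ lower covers, the average of $C(t)$ over these covers is at least $(b+3)/2$. If $D$ has height $\ell$, then $\max_tC(t)\ge\sqrt{\ell+1}$.*

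*Proof:* Let $y_1,\dots,y_b$ be the lower covers of $x$, in order of nondecreasing $\delta$. On a shortest path to a name of $y_j$, let $e_j$ be the first expression with $h(e_j)\not\ge x$. The $e_j$ are distinct, since $h(e_j)\ge y_j$ and any two of the covers have join $x$. The set $G(y_i)$ contains the start and $e_1,\dots,e_i$. Hence $C(y_i)\ge i+1$, which gives the first claim.

Let $C=\max_tC(t)$. By Lemma 3.2(a), $\delta$ takes at most $C$ values on objects. In a chain of $\ell+1$ objects, at least $(\ell+1)/C$ have the same value. Applying Lemma 3.2(c) to the lowest of these gives $C\ge(\ell+1)/C$. □

### 3.2 A Refinement for Any Finite Lattice

**Theorem 3.4** *Every lattice with at most $N$ elements, height at most $\ell$, and branching at most $b$ has a refinement of cost $2^{O(\Phi)}$.*

We construct probes level by level. At each level, two quantities must stay small: the number of unfinished targets under a node, and the number of nodes above an unfinished target. There is a lemma for each.

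Set

$$s=\lceil w/\log b\rceil,\qquad B=b^s,\qquad R=2B^2,\qquad M=\lceil6R\ln(2N)\rceil .$$

The *rank* of $y$ is the length of a longest chain from $\bot$ to $y$. Its *band* is $\beta(y)=\lceil\operatorname{rank}(y)/s\rceil$.

**Lemma 3.5** *Let $n>R$ be real, and let $S$ be a set of at most $n$ objects under $x$. There are sets $Y_0,\dots,Y_{\beta(x)}$ of objects under $x$ such that:*

(a) *their sizes sum to at most $R$, and the members of $Y_j$ have band at most $j$;*

(b) *every member of $S$ lies under a member of some $Y_j$;*

(c) *if $y\in Y_j$, at most $n/B$ members of $S$ lie under $y$ but under no member of $Y_0\cup\dots\cup Y_{j-1}$.*

*Proof:* Put $\theta=n/R>1$, and begin with $S$ unmarked. Carry out rounds $j=0,\dots,\beta(x)$. In round $j$, as long as some $y\le x$ of band at most $j$ has more than $\theta$ unmarked members of $S$ under it, put $y$ into $Y_j$ and mark those members. At the end, add $x$ to $Y_{\beta(x)}$. Fewer than $R$ objects are selected before this last step, so (a) and (b) hold.

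For (c), we count the members of $S$ under $y$ that are unmarked when round $j$ begins. If $j=0$, then $y=\bot$, and the count is at most $1\le n/B$.

Let $j\ge1$. Every object under $y$ is reached from $y$ by a descending sequence of covers. Fewer than $B$ objects are reached in fewer than $s$ steps. Every other object under $y$ lies under one of the at most $B$ objects reached in exactly $s$ steps. Each of these has band at most $j-1$, so after round $j-1$ it has at most $\theta$ unmarked members under it. The count is at most $B+B\theta\le2B\theta=n/B$. □

**Lemma 3.6** *Let $Q$ be a finite set of labeled nodes, and let $A$ be a set of objects each of which lies under at most $MR$ of the nodes. There is $Q'\subseteq Q$ such that, for every $t\in A$:*

(a) *$t$ lies under at most $M$ nodes of $Q'$;*

(b) *if $t$ lies under no node of $Q'$, it lies under at most $M$ nodes of $Q$.*

*Proof:* Retain each node independently with probability $1/(2R)$. For a fixed $t$, Chernoff's bound shows that (a) fails with probability at most $\exp(-M/6)$. Condition (b) fails with probability at most $\exp(-M/(2R))$. Both numbers are at most $(2N)^{-3}$, and $|A|\le N$. □

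Let $d$ be the least nonnegative integer with $N/B^d\le R$, and put $J=\lceil\ell/s\rceil$. The following construction is performed once for the lattice, before any example is seen.

**Algorithm 3.7** *Construction of Probes*

Input: The lattice $D$.

Output: A list of probes.

Procedure: Keep a global set of *outstanding* objects, initially $D$. Call $\mathit{plan}(P_0;J)$, where $P_0$ consists of one node labeled $\top$.

In a call $\mathit{plan}(P_0,\dots,P_i;j)$, the sets $P_0,\dots,P_i$ are the levels of a tree. The call proceeds as follows.

- If $i=d$, give each node of $P_d$ one child for each outstanding object under it, labeled by that object. Append the resulting probe to the list. The objects just used cease to be outstanding.
- If $i<d$, apply Lemma 3.5 to the label of each $v\in P_i$, with $n=N/B^i$ and with $S$ the outstanding objects under $v$. Call the resulting sets $Y_{v,0},Y_{v,1},\dots$, taking them to be empty beyond the band of $v$. Then, for $j'=0,\dots,j$ in turn:
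  1. Let $Q$ contain a child of $v$ labeled $y$, for each $v\in P_i$ and $y\in Y_{v,j'}$.
  2. Obtain $Q'$ from Lemma 3.6, with $A$ the objects now outstanding.
  3. Call $\mathit{plan}(P_0,\dots,P_i,Q';j')$.
  4. Call $\mathit{plan}(P_0,\dots,P_i,Q;j')$. ◇

*Proof of Theorem 3.4:* We claim that the following hold on entry to each call.

- (I1) The labels in $P_i$ have band at most $j$.
- (I2) At most $N/B^i$ outstanding objects lie under any one node of $P_i$.
- (I3) Each outstanding object lies under at most $M$ nodes of each of $P_0,\dots,P_i$.

We also claim that, on return, no outstanding object lies under a node of $P_i$.

The entry conditions hold for the first call. We show, by downward induction on $i$, that a call satisfying them passes them to its subcalls and satisfies the return condition. For $i=d$ this is immediate.

Let $i<d$. Lemma 3.5 applies by (I2) and the choice of $d$. Each node of $P_i$ has at most $R$ children in $Q$, so Lemma 3.6 applies by (I3). Both subcalls for $j'$ satisfy (I1), by Lemma 3.5(a).

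By the return condition for the earlier subcalls in step 4, nothing outstanding lies under a member of $Y_{v,0}\cup\dots\cup Y_{v,j'-1}$. Lemma 3.5(c) now gives (I2).

Condition (I3) persists for the old levels, since the outstanding set only shrinks. It holds for $Q'$ by Lemma 3.6(a). After step 3, no outstanding object lies under a node of $Q'$, so it holds for $Q$ by Lemma 3.6(b).

Finally, Lemma 3.5(b) and the return condition for the subcalls in step 4 give the return condition for the present call. This proves the claims.

In particular, nothing is outstanding when the first call returns. Every object $t$ occurs in the probe at which it ceases to be outstanding. In that probe and all earlier ones, (I3) bounds its load by $W=1+(d+1)MR$, since no node has more than $R$ children. The probes have depth at most $d+1$, so Lemma 2.2 applies.

A probe is determined by a sequence $J\ge j_1\ge\dots\ge j_d\ge0$ and by $d$ choices between steps 3 and 4. The number of probes is thus

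$$q=2^d\binom{J+d}{d}.$$

Put $u=\lambda/\log B$. Since $w\le\log B\le\Phi$, the choice of $d$ gives $d\le u\le\lambda/w$. Also $J\le\ell/s+1=au+1$. If $d\ge1$, then $u\ge1$ and $1+J/u\le2+a$. The function $x\mapsto x\log(3(1+J/x))$ is increasing, so

$$\log q\le d+d\log\bigl(3(1+J/d)\bigr)\le u(1+\log3+\kappa)\le4u\kappa\le4w .$$

The bound $\log q\le4w$ also holds if $d=0$. Since $W+d+2=O(\lambda^2B^4)$, the cost is $O(\lambda^22^{8\Phi})$. As $\lambda\le\Phi^2$, this is $2^{O(\Phi)}$. □

The refinement obtained is a finite table built from the whole lattice. We do not claim that it has a short description.

We can now say exactly when refinement improves superpolynomially on enumeration.

**Corollary 3.8** *A sequence of finite lattices with sizes $N\to\infty$ has refinements of cost $N^{o(1)}$ if and only if its height and branching are both $N^{o(1)}$.*

*Proof:* Necessity is Proposition 3.3. For sufficiency, let $\ell$ be the height, and let $b$ be the larger of 2 and the branching. Then $b\le N$, so $a\le\ell$. Hence $\Phi\le\log b+\sqrt{\lambda\log(2+\ell)}=o(\lambda)$. □

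### 3.3 A Matching Lower Bound

**Theorem 3.9** *There is an absolute constant $\alpha>0$ with the following property. Let $\ell,b\ge2$ and $\max(\ell,b)\le N\le b^\ell$. There is a lattice with at most $N$ elements, height at most $\ell$, and branching at most $b$, together with a set of targets over which, for every refinement, the average of $C(t)$ is at least $2^{\alpha\Phi}/4$.*

The stated range includes the parameters of every finite lattice that is not a chain. Since the targets do not depend on the refinement, the bound also holds in expectation for a randomly chosen refinement.

Fix integers $k\ge2$ and $s,d\ge1$, to be chosen afresh below, and put $B=b^s$. A *frame* consists of $k$ complete $b$-ary trees $T_1,\dots,T_k$ of depth $s$. Each is ordered with its root on top, and all of $T_{j+1}$ is placed under all of $T_j$.

Let $F_0$ be a single point. Form $F_{i+1}$ by hanging a separate copy of $F_i$ from each of the $kB$ leaves of a frame. A copy hanging from $z$ lies under exactly those frame elements that are $\ge z$. Different copies are incomparable. Let $L$ be $F_d$ with a bottom adjoined, and call the copies of $F_0$ its *tips*.

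A frame has joins: within a tree they are least common ancestors, and between trees they are the higher element. In $F_{i+1}$, two elements of the same hanging copy have their join in that copy. For any other pair, replace each element of a hanging copy by its leaf, and take the join in the frame. Hence $L$ is a lattice.

A leaf has at most two lower covers, so the branching is at most $b$. Also $|F_{i+1}|\le2kB+kB|F_i|\le3kB|F_i|$. Consequently

$$|L|\le(4kB)^d,\qquad\operatorname{height}(L)=dk(s+1)+1\le3dks.\tag{1}$$

The next lemma says that a cheap search must finish the copies hanging from one tree before it enters most of those hanging from the tree above.

**Lemma 3.10** *Let $F$ be one of the copies of $F_{i+1}$ in the construction, and let $t$ belong to a copy hanging from its tree $T_{j+1}$. Fewer than $C(t)$ of the $B$ copies hanging from its tree $T_j$ contain an object $x$ with $\delta(x)\le\delta(t)$.*

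*Proof:* Let $X$ be such a copy, hanging from $z$. Consider an object outside $X$ that is above a member of $X$. If it belongs to $F$, it is $\ge z$. If not, then by construction it is above all of $F$. In either case it is $\ge z>t$.

By Lemma 3.2(b), $G(t)$ contains a name of a member of $X$. The names obtained from different copies are distinct, and none is the start. □

**Lemma 3.11** *Put $q=k^d$. If $B\ge q^2$, the average $\bar C$ of $C(t)$ over the tips is at least $q/4$.*

*Proof:* A tip is specified by choosing a tree and a leaf at each of the $d$ levels of nesting. Its *type* is the sequence $(j_1,\dots,j_d)$ of tree numbers, outermost first.

For every nonempty prefix $(j_1,\dots,j_i)$ of a type, choose a leaf number $z(j_1,\dots,j_i)$ uniformly and independently. These choices select a tip $t_\sigma$ of each type $\sigma$. It is uniform among the tips of that type, so

$$\sum_\sigma\mathbf E\,C(t_\sigma)=q\bar C .$$

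Let $\sigma'$ immediately precede $\sigma$ in lexicographic order. After a common prefix $\pi$, the type $\sigma'$ continues with some $j$, and $\sigma$ continues with $j+1$. The two tips lie in copies hanging from $T_j$ and $T_{j+1}$ of the same frame. That frame is determined by $t_\sigma$, and the leaf number $z(\pi,j)$ is independent of $t_\sigma$. By Lemma 3.10,

$$\Pr\bigl(\delta(t_{\sigma'})\le\delta(t_\sigma)\bigr)\le\mathbf E\,C(t_\sigma)/B .$$

The probability that this happens for some consecutive pair is at most $q\bar C/B\le\bar C/q$.

Suppose that $\bar C<q/4$. With probability more than $1/2$, the $q$ numbers $\delta(t_\sigma)$ are then strictly decreasing. In that event, Lemma 3.2(a) gives $\sum_\sigma C(t_\sigma)\ge1+\dots+q>q^2/2$. Taking expectations yields $q\bar C>q^2/4$, a contradiction. □

*Proof of Theorem 3.9:* Put $\varepsilon=1/200$.

CASE: $\log b\ge\varepsilon w$. Take a top, a bottom, and $b-2$ incomparable objects between them. By Proposition 3.3, the average of $C(t)$ over the middle objects is at least $b/2$. For $b=2$, any target gives this bound. Since $\Phi\le201\log b$, we are done.

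CASE: $1\le\log b<\varepsilon w$. The assumptions give $1\le a\le\ell\le N$. Thus $\kappa\le2\lambda$, so that $\kappa\le\sqrt2\,w$ and $w\le\sqrt2\,\lambda$. Choose

$$k=\lceil(2+a)^\varepsilon\rceil,\qquad d=\lceil\varepsilon\lambda/w\rceil,\qquad q=k^d,\qquad s=\lceil2\log q/\log b\rceil .$$

Then $B\ge q^2$, and

$$2\le k\le3a,\qquad d\le2\lambda/w,\qquad\varepsilon\kappa\le\log k\le\varepsilon\kappa+1\le\min(2\kappa,\,3\varepsilon w).$$

Using $\lambda\kappa=w^2$, we obtain

$$\varepsilon^2w\le\log q\le\frac{\varepsilon\lambda}{w}\cdot2\kappa+3\varepsilon w=5\varepsilon w,\qquad\log B\le2\log q+\log b\le11\varepsilon w .$$

By (1),

$$\log|L|\le\frac{2\lambda}{w}(2+3+11)\varepsilon w=32\varepsilon\lambda\le\lambda$$

and

$$\operatorname{height}(L)\le3\cdot\frac{2\lambda}{w}\cdot3a\cdot\frac{11\varepsilon w}{\log b}=198\varepsilon\ell\le\ell .$$

Lemma 3.11 gives an average of at least $2^{\varepsilon^2w}/4$, and here $\Phi\le2w$. Thus $\alpha=\varepsilon^2/2$ serves in both cases. □

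A lattice with two elements already has cost at least 2, which absorbs the factor $1/4$ when $\Phi$ is small. Theorems 3.4 and 3.9 therefore give the bound $2^{\Theta(\Phi)}$ throughout the stated range.

The same worst-case bound holds if we count only the hypotheses actually tested. Suppose every target has a run that tests at most $C$ of them. Cutting each list $\rho(e)$ after its first $C$ entries does not change the hypotheses tested in these runs, and makes their cost at most $C^2$.

### 3.4 Proper Refinements

Our constructions depend on steps between equivalent expressions. Forbidding such steps can increase the cost exponentially.

**Theorem 3.12** *For infinitely many $N$ there is a lattice with $N$ elements, branching 2, and height $O(\log^2N)$ on which some refinement has cost $O(\log^2N)$, while every proper refinement has cost $\Omega(N/\log N)$.*

*Proof:* Take $L$ with $b=2$, $d=1$, and $k=s+2$. Then $N=\Theta(s2^s)$, and the height is $O(s^2)$.

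Suppose a proper refinement has $C(t)\le B=2^s$ for all $t$. Start with a tip hanging from $T_k$. By Lemma 3.10, we can choose tips hanging from $T_{k-1},\dots,T_1$ with strictly increasing values of $\delta$. The last has $\delta\ge k=s+2$. But every chain from $\top$ to that tip has at most $s+1$ steps, which contradicts properness. The cost therefore exceeds $2^s=\Omega(N/\log N)$.

For the upper bound, let the first probe consist of a root and one child labeled $\bot$. Follow it by one probe for each $j=k,\dots,1$, consisting of $T_j$ and its tips under a new root. The object $\bot$ occurs in the first probe, with load 2. A member or tip of $T_j$ has load 2 in the earlier probes. In its own probe, the nodes above it form a path, so its load is $O(s)$. Lemma 2.2 gives cost $O(ks)=O(\log^2N)$. □

## 4 Applications to Logic

### 4.1 Propositional Conjunctions

Laird attributes part of the inefficiency of his algorithm to its refining whole expressions, whereas Shapiro's locates and refines a single faulty clause. For propositional normal forms with polynomially many possible clauses, whole expressions can nevertheless be refined at polynomial cost. Here formulas are ordered by inclusion of their sets of satisfying assignments.

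**Corollary 4.1** *Let $D$ consist of the conjunctions of $n\ge2$ given Boolean formulas, up to equivalence, and allow tautologies to be conjoined to hypotheses. There is a polynomial-time procedure which, given the formulas, a seed of length polynomial in $n$, and an expression $e$, computes a list $\rho(e)$. For all but a fraction $2^{-n}$ of the seeds, $\rho$ is a refinement of cost $O(n^4\log n)$.*

*Proof:* Use the construction of Theorem 2.3. Name each node by its conjunction, together with a tautology that encodes its address. It remains to generate the random choices from a short seed.

To test whether $(T,m)$ is good, expose the children of the nodes counted by $Z_0,Z_1,\dots$, and stop if some $Z_k$ exceeds $4K$. This reads at most $r=4Kn^2$ random choices. The outcome thus has the same distribution when the choices are only $r$-wise independent.

Each choice is identified by $m$, a node address, and an index. Encode these in $\nu=O(n\log n)$ bits, taking $\nu$ large enough that $n2^nr2^{-\nu}\le2^{-n-1}$. Let the seed be a random polynomial of degree less than $r$ over the field of $2^\nu$ elements. Its values are uniform and $r$-wise independent. Create a child of a node at level $k$ when the corresponding value, read as an integer, is less than $\lfloor2^\nu/(m-k)\rfloor$.

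The rounding changes the failure probability of each test by at most $r2^{-\nu}$. The total failure probability is at most $2^{-n-1}+2^{-n-1}$. □

This applies to conjunctions of literals and to $k$-CNF for fixed $k$. One successful seed works for all targets and presentations. We do not know how to find such a seed in deterministic polynomial time.

**Proposition 4.2** *On the lattice of monotone conjunctions over $n$ variables, every proper refinement has cost $2^{\Omega(\sqrt{n\log n})}$.*

*Proof:* Let $n$ be large, and put $C=\max_tC(t)\ge2$ and $k=\lceil\sqrt{n/\log n}\rceil$. If $e$ precedes the end of a shortest path to a name of $t$, then $\rho(e)\subseteq G(t)$. Thus $e$ has at most $C$ distinct refinements. It follows that at most $1+C+\dots+C^{k-1}<C^k$ objects have $\delta<k$.

At least $2^{n-1}$ conjunctions have $n/2$ or more variables. So either $C^k\ge2^{n-1}$, or one such conjunction $t$ has $\delta(t)\ge k$.

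In the second case, consider the conjunctions of exactly $k$ variables of $t$. By properness, each has $\delta\le k$. Lemma 3.2(c) gives $C\ge\binom{\lceil n/2\rceil}{k}\ge(n/2k)^k$. In both cases $\log C=\Omega(\sqrt{n\log n})$. □

### 4.2 First-Order Atoms

Scheduling the most specific targets first is no longer possible when the domain has infinite height.

Consider the atoms $p(\tau)$, where $\tau$ is built from variables, a constant $c$, and a binary function symbol $f$. Identify variants, and place each atom above its instances. The *size* of an atom is its number of symbol occurrences. Lemma 3.2 uses neither finiteness nor joins, so it applies to this order.

We use the following facts from [Reynolds-70] and [Plotkin-70].

- Any two atoms have a least common generalization, whose size is no greater than that of either.
- Every proper instance is reached by a sequence of *elementary substitutions*. Such a substitution identifies two variables, or replaces a variable by $c$ or by $f(x,y)$ with $x,y$ new.
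- Each elementary substitution increases the difference between the size and the number of distinct variables.

The elementary substitutions are the rules $\rho_c(1)$ and $\rho_c(2)$ of [Laird-86]. They reach a target of size $n$ in fewer than $n$ steps. An atom reached in at most $n$ steps has at most $n+1$ variables, and so has $O(n^2)$ successors. The cost on such a target is therefore $n^{O(n)}$.

**Theorem 4.3**

(a) *For every refinement that reaches all these atoms, there are infinitely many $n$ for which some target of size $n$ costs $n^{\Omega(n)}$ under every presentation.*

(b) *For each $n$, the atoms of size at most $n$, with a bottom adjoined and with unlimited names for each object, have a refinement of cost $2^{O(\sqrt{n\log n})}$.*

*Proof:* (a) Write $[u_1,\dots,u_r\mid z]$ for $f(u_1,f(u_2,\dots f(u_r,z)\dots))$. For $m=2,4,8,\dots$, let $A_m$ consist of the atoms

$$p([\underbrace{c,\dots,c}_{m},v_1,\dots,v_m\mid z]),$$

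where the $v_i$ are variables other than $z$, not necessarily distinct. These atoms correspond to the partitions of an $m$-element set, so $|A_m|\ge(m/2)!$. Every member of $A_{2m}$ is an instance of every member of $A_m$.

Let $\Delta_m$ be the largest value of $\delta$ on $A_m$. A sequence of nonnegative integers cannot decrease forever, so $\Delta_{2m}\ge\Delta_m$ for infinitely many $m$. For each such $m$, take $t\in A_{2m}$ with $\delta(t)=\Delta_{2m}$. Its size is $n=8m+2$, and Lemma 3.2(c) gives $C(t)\ge(m/2)!=n^{\Omega(n)}$.

(b) By the facts above, this domain is a finite lattice with height at most $\ell=n$ and branching at most some $b=O(n^2)$. It has at most $b^\ell$ elements. Theorem 3.4, with $N=b^\ell$, gives $\Phi=O(\sqrt{n\log n})$. □

Thus, if one refinement must serve atoms of every size, the bound attained by the rules of Shapiro and Laird can be improved only in the constant of its exponent. If a size bound is known in advance, that exponent can be reduced to its square root.
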